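# Verifying Graph Programs with First-Order Provers and Auxiliary Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partial correctness proofs for GP 2 graph programs over a finite set of labels. Assertions are first-order, and every implication must be established by an ordinary first-order theorem prover, without induction, arithmetic or the knowledge that graphs are finite. Proofs may use auxiliary relations, updated by first-order assignments and by loops that visit each tuple at most once. We show that a triple has such a proof if and only if its partial correctness is provable in VP, the two-sorted form of Cook's theory PV of polynomial-time reasoning. We also show that history variables and induction alone do not suffice for a simple two-rule program. Finally, we allow monadic second-order assertions, with a prover that uses the comprehension scheme. This verifies additional first-order triples if and only if full bounded arithmetic proves a $\forall\Sigma^B_0$ sentence that VP does not prove, which is an open problem in proof complexity.

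## 1 Introduction

Hoare-style calculi for the graph programming language GP 2 [21] were first based on extensions of nested graph conditions [22]. Wulandari and Plump [23] replaced these with first-order formulas, partly so that existing tools for first-order logic could be used. They discuss the completeness of their calculus SYN in the customary way [5], assuming an oracle for the implications between assertions. Such an oracle must recognise the sentences that hold in all *finite* graphs, and by Trakhtenbrot's theorem no prover can do this. A first-order prover recognises the sentences that hold in all graphs, finite or infinite.

The difference shows in very small examples. Suppose that every node has exactly one outgoing edge and at most one incoming edge. An oracle concludes that every node has an incoming edge. A prover cannot, because an infinite path is a counterexample. A second obstacle is expressiveness. In [23] there is a two-rule program whose correctness rests on a parity argument and which is believed to be unverifiable in SYN. Monadic second-order assertions are proposed there to overcome the limited expressiveness of first-order logic.

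Users of program verifiers often meet such obstacles by adding auxiliary code, also called ghost code, which serves the proof and does not affect the program [9, 18]. In this paper we determine exactly how far this method goes. We allow auxiliary relations, first-order assignments to them, and loops that visit each tuple at most once. The prover receives no axioms.

Our main result, Theorem 1, says that a triple is then provable if and only if its partial correctness is provable in the bounded arithmetic VP. This theory is a version of Cook's PV [4], the standard formalisation of reasoning with polynomial-time concepts. The theorem applies to all GP 2 programs over a finite label set, including those with loops in branching conditions and with `break`. Thus any correctness argument that can be formalised in VP can be turned into auxiliary code and first-order assertions. Conversely, adding lemmas or auxiliary algorithms that VP can justify makes no further triple provable.

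We use this correspondence to compare calculi. Theorem 2 shows that history variables and induction cannot verify the two-rule program of [23], although one suitably updated relation can. Theorem 3 concerns monadic second-order assertions, used with auxiliary code and a prover for the comprehension scheme. They verify additional first-order triples if and only if full bounded arithmetic is not $\forall\Sigma^B_0$-conservative over VP. We do not settle that problem.

Our results are restricted to partial correctness and to finitely many labels, so they do not cover computations on unbounded integers, strings or lists.

Section 2 describes graph programs, and Section 3 expresses their correctness in bounded arithmetic. Section 4 presents the calculus, which Section 5 applies to the two examples above. Section 6 proves the main result, and Section 7 treats the weaker and the stronger calculus. We discuss related work in Section 8 and conclude in Section 9.

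## 2 Graph Programs

We refer to [21, 23] for the syntax and operational semantics of GP 2. Throughout, host graphs and rules are labelled over a finite set $\Lambda$, where a label comprises a list, a mark and, for nodes, the root status. Application conditions are first-order, which covers the `edge` predicate and comparisons of degrees with constants. A rule schema whose variables only copy or compare labels amounts to a finite set of such rules.

### 2.1 States and Actions

A graph is described by unary relations $\mathsf{Node}_\lambda$ and $\mathsf{Edge}_\lambda$ for $\lambda\in\Lambda$, and binary relations $\mathsf{Src}$ and $\mathsf{Tgt}$. We call these the *graph relations*. Nodes and edges are *items*. A *graph sentence* is a first-order sentence over the graph relations whose quantifiers are restricted to items.

Let $\sigma$ be a finite relational vocabulary containing the graph relations and a unary relation $\mathsf{Fresh}$. A *state* is a $\sigma$-structure with a non-empty, possibly infinite universe. The fresh elements are the supply from which new items are taken. The sentence $W$ says that the graph relations form a graph and that no item is fresh. A sentence is *valid* if it holds in all states, finite or infinite. By Gödel's completeness theorem, these are the sentences that a complete first-order prover establishes.

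**Definition 1 (Action).** An *action* $a$ consists of parameters $\bar x$, a first-order guard $\gamma(\bar x)$, and a first-order update $\varphi_R(\bar x,\bar y)$ for each relation $R$. It is applied by choosing values for $\bar x$ that satisfy $\gamma$ and simultaneously replacing each $R$ with $\{\bar y\mid\varphi_R(\bar x,\bar y)\}$. The universe does not change.

The action is *stamped* if it has a distinguished parameter $z$, its *stamp*, such that $\mathsf{Fresh}(z)$ is a conjunct of $\gamma$, and $\mathsf{Fresh}(y)$ and $y\ne z$ are conjuncts of $\varphi_{\mathsf{Fresh}}(\bar x,y)$. □

When we describe an action, relations that are not mentioned stay unchanged. A stamp gives a name to one step of an execution and has no effect on the graph. We use three kinds of stamped actions.

- A rule $\langle L\leftarrow K\rightarrow R\rangle$ has parameters for the items of $L$ and of $R-K$. The guard says that the former constitute a match satisfying the dangling and application conditions. It also says that the latter are fresh, pairwise distinct and distinct from the stamp. The updates delete, create and relabel items, and remove the created items from $\mathsf{Fresh}$.
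- The test $e?$ checks a graph sentence $e$.
- The actions $\mathsf{save}$ and $\mathsf{restore}$ copy the graph relations to, respectively from, a second set of relations in $\sigma$.

For a rule set $\mathcal R$, the graph sentence $\mathrm{Fail}(\mathcal R)$ says that no rule in $\mathcal R$ has a match satisfying its conditions.

### 2.2 Programs as Flowcharts

**Definition 2 (Flowchart).** A *flowchart* $F$ has finitely many locations, including distinct locations $\mathit{in}$ and $\mathit{out}$, and finitely many arrows $\ell\xrightarrow{a}\ell'$ labelled with stamped actions. No arrow enters $\mathit{in}$ or leaves $\mathit{out}$.

A *configuration* is a location together with a state. We write $\kappa\to\kappa'$ if some arrow leads from configuration $\kappa$ to $\kappa'$. A *run* is a finite sequence of such steps starting at $\mathit{in}$.

For first-order sentences $c$ and $d$, the triple $\{c\}\,F\,\{d\}$ is *partially correct* if every run from a finite state satisfying $c$ that ends at $\mathit{out}$ ends in a state satisfying $d$. □

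The following table defines the arrows $F(P,i,s,f,b)$ of a command $P$ with entry $i$ and exits $s,f,b$ for success, failure and `break`. The locations $h,k,k_1,\dots$ are new, and $\bot$ is a dead end. Each occurrence of a branching command or loop has its own relations for $\mathsf{save}$ and $\mathsf{restore}$. Procedures are expanded, and missing branches are read as `skip`.

| Command | Arrows |
|---|---|
| $\mathcal R$ | $i\xrightarrow{r}s$ for $r\in\mathcal R$, and $i\xrightarrow{\mathrm{Fail}(\mathcal R)?}f$ |
| `skip`, `fail`, `break` | $i\xrightarrow{\mathsf{true}?}s$, respectively $i\xrightarrow{\mathsf{true}?}f$, $i\xrightarrow{\mathsf{true}?}b$ |
| $P;Q$ | $F(P,i,k,f,b)$, $F(Q,k,s,f,b)$ |
| $P$ `or` $Q$ | $F(P,i,s,f,b)$, $F(Q,i,s,f,b)$ |
| `if` $C$ `then` $P$ `else` $Q$ | $i\xrightarrow{\mathsf{save}}k$, $F(C,k,k_1,k_2,\bot)$, $k_1\xrightarrow{\mathsf{restore}}k_3$, $F(P,k_3,s,f,b)$, $k_2\xrightarrow{\mathsf{restore}}k_4$, $F(Q,k_4,s,f,b)$ |
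| `try` $C$ `then` $P$ `else` $Q$ | as for `if`, but with $k_1\xrightarrow{\mathsf{true}?}k_3$ |
| $P!$ | $i\xrightarrow{\mathsf{true}?}h$, $h\xrightarrow{\mathsf{save}}k$, $F(P,k,h,k_1,s)$, $k_1\xrightarrow{\mathsf{restore}}s$ |

The flowchart of a program $P$ is $F(P)=F(P,\mathit{in},\mathit{out},\bot,\bot)$.

**Lemma 1.** For graph sentences $c$ and $d$, the triple $\{c\}\,P\,\{d\}$ is partially correct in the semantics of GP 2 if and only if $\{W\wedge c\}\,F(P)\,\{d\}$ is partially correct.

*Proof.* Each row of the table transcribes the semantic inference rules for its command. Hence, by induction on $P$, paths from $i$ to $s$, $f$ and $b$ correspond to executions that succeed, fail and break, with the same resulting graph in the first and last case. Since $\mathsf{Fresh}$ only shrinks, created items are always new. A finite execution needs only finitely many fresh elements, and surplus fresh elements have no effect. □

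From now on, $\{c\}\,P\,\{d\}$ denotes this flowchart triple.

For the control programs of [23] there is a shorter flowchart, in which conditions and failing iterations are replaced with the tests $\mathrm{Success}(C)?$ and $\mathrm{Fail}(C)?$. In particular, $\mathcal R!$ becomes a location with a self-loop for each rule and an exit guarded by $\mathrm{Fail}(\mathcal R)$. Theorem 1 holds for all flowcharts, so either form may be used. In the examples we use the shorter one.

## 3 Partial Correctness in Bounded Arithmetic

### 3.1 The Theories

We follow Cook and Nguyen [6]. There are two sorts, numbers and finite sets of numbers, with symbols $0,1,+,\cdot,\le,\in$ and $|X|$. The *number axioms* say that:

- $\le$ is a linear order with least element $0$;
- $x+1$ is the immediate successor of $x$, and every $x\ne0$ is a successor;
- $x+0=x$, $\;x+(y+1)=(x+y)+1$, $\;x\cdot0=0$, $\;x\cdot(y+1)=x\cdot y+x$ and $x\le x+y$.

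The *set axioms* say that sets are extensional, and that $|X|$ is $0$ if $X$ is empty and is otherwise one more than the greatest element of $X$. In the presence of comprehension, this list is equivalent to the basic axioms of [6].

A formula is $\Sigma^B_0$ if all its quantifiers are bounded number quantifiers. It is $\Sigma^B_1$ if these are preceded by existential set quantifiers of the form $\exists X\,(|X|\le t\wedge\dots)$. It is *bounded* if all its quantifiers, of either sort, are bounded. A $\forall\Sigma^B_0$ sentence is the universal closure of a $\Sigma^B_0$ formula.

*Comprehension* for $\varphi$ states that $\{z<y\mid\varphi(z)\}$ exists. The theories $\mathsf V^0$, $\mathsf V^1$ and $\mathsf V^\infty$ consist of the above axioms and comprehension for $\Sigma^B_0$, $\Sigma^B_1$ and all bounded formulas, respectively. Tuples are coded by a polynomial that $\mathsf V^0$ proves to be injective, so sets also represent relations.

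The theory $\mathsf{VP}$ extends $\mathsf V^0$ with the axiom that monotone circuits can be evaluated. This says that for all $a,G,E$ there is a set $Y$ such that $\neg Y(0)$, $Y(1)$ and, for $2\le x<a$,

$$Y(x)\leftrightarrow\big(G(x)\wedge\forall y{<}x\,(E(y,x)\to Y(y))\big)\vee\big(\neg G(x)\wedge\exists y{<}x\,(E(y,x)\wedge Y(y))\big).\tag{MCV}$$

The theories $\mathsf{VP}$, $\mathsf V^1$ and $\mathsf V^\infty$ are the two-sorted counterparts of Cook's PV and Buss's $S^1_2$ and $S_2$ [3, 4]. We use the following published facts [6, Chapters V–X].

- **(F1)** Each of $\mathsf V^0$, $\mathsf V^1$ and $\mathsf V^\infty$ proves number induction for the formulas of its comprehension scheme.
- **(F2)** $\mathsf V^1$ proves the pigeonhole principle: no set codes an injection from $[0,N]$ into $[0,N)$.
- **(F3)** $\mathsf V^1$ contains $\mathsf{VP}$, and both prove the same $\forall\Sigma^B_0$ sentences.
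- **(F4)** $\mathsf{VP}$ is finitely axiomatisable. The propositional translations of its $\forall\Sigma^B_0$ theorems have extended Frege proofs of polynomial size.

### 3.2 The Correctness Sentence

A run is represented by numbers $n,m$, a set $R^*$ for each $R\in\sigma$, and a set $L_\ell$ for each location. The *state at time $t$* has universe $[0,n)$ and interprets $R$ as $\{\bar y\mid R^*(t,\bar y)\}$.

**Definition 3 (Correctness sentence).** $\mathrm{Corr}(c,F,d)$ says that for all $n\ge1$, $m$, $(R^*)$ and $(L_\ell)$, if

1. each $t\le m$ lies in exactly one $L_\ell$, and $L_{\mathit{in}}(0)$ and $L_{\mathit{out}}(m)$ hold,
2. the state at time $0$ satisfies $c$, and
3. for each $t<m$, some arrow leads from the configuration at time $t$ to that at time $t+1$,

then the state at time $m$ satisfies $d$. □

Quantifiers in $c$, $d$, guards and updates become number quantifiers bounded by $n$. Hence $\mathrm{Corr}(c,F,d)$ is a $\forall\Sigma^B_0$ sentence. It is true in the standard model if and only if the triple is partially correct.

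## 4 Proof Calculus

A proof may extend $\sigma$ with finitely many *auxiliary relations* of any arity. Assertions are first-order sentences over the extended vocabulary.

**Definition 4 (Auxiliary program).** An *assignment* is an action without parameters, with guard $\mathsf{true}$, that changes only auxiliary relations.

An *auxiliary rule* $g$ is an action with parameters $\bar x$ that changes only auxiliary relations and has the following form. For some auxiliary relation $D$, the formula $\neg D(\bar x)$ is a conjunct of the guard, and $D$ is updated to $D\cup\{\bar x\}$.

An *auxiliary program* is a finite, possibly empty sequence of assignments and loops $g!$. □

As in GP 2, the loop $g!$ applies $g$ as long as possible. With $k$ parameters and $n$ elements, it stops after at most $n^k$ steps. Auxiliary code therefore terminates on finite states for syntactic reasons, and it can neither block nor alter the program.

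For an action $a$, let $d[a]$ be obtained from $d$ by replacing each atom $R(\bar u)$ with $\varphi_R(\bar x,\bar u)$. The *verification condition* of $\{c\}\,a\,\{d\}$ is

$$\mathrm{VC}(c,a,d)\;\equiv\;\forall\bar x\,(c\wedge\gamma(\bar x)\to d[a]).$$

Triples for auxiliary programs are derived with the following rules, where $a$ is an assignment and $\mathrm{Fail}(g)$ says that no tuple satisfies the guard of $g$. The empty program is treated as the assignment that changes nothing.

$$[\text{assign}]\ \frac{\mathrm{VC}(c,a,d)\text{ valid}}{\{c\}\,a\,\{d\}}\qquad[\text{alap}]\ \frac{\mathrm{VC}(c,g,c)\text{ valid}}{\{c\}\,g!\,\{c\wedge\mathrm{Fail}(g)\}}$$

$$[\text{comp}]\ \frac{\{c\}\,A\,\{e\}\quad\{e\}\,B\,\{d\}}{\{c\}\,A;B\,\{d\}}\qquad[\text{cons}]\ \frac{c\to c'\text{ valid}\quad\{c'\}\,A\,\{d'\}\quad d'\to d\text{ valid}}{\{c\}\,A\,\{d\}}$$

**Definition 5 (First-order proof).** A *first-order proof* of $\{c\}\,F\,\{d\}$ extends the action $a$ of each arrow to an action $a^+$ by adding updates for the auxiliary relations. It also assigns to each location $\ell$ an auxiliary program $A_\ell$ and assertions $I_\ell$ and $O_\ell$, such that:

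1. $c\to I_{\mathit{in}}$ and $O_{\mathit{out}}\to d$ are valid;
2. $\{I_\ell\}\,A_\ell\,\{O_\ell\}$ is derivable for each location $\ell$;
3. $\mathrm{VC}(O_\ell,a^+,I_{\ell'})$ is valid for each arrow $\ell\xrightarrow{a}\ell'$. □

Without auxiliary relations, this is Floyd's method [10]. On the shorter flowchart of a `break`-free control program it collects the proof obligations of SYN, with each rule axiom and the adjacent uses of [cons] merged into one verification condition. The difference from [23] is that the obligations must be valid, and not merely true in finite graphs.

## 5 Example: Verifying Two Programs with Auxiliary Code

**Example 1 (Parity).** The following program is taken from [23, Section 7]. We consider unrooted nodes with empty lists that are either unmarked or grey. The rule `duplicate` makes an unmarked node grey and creates a second grey node. The rule `delete` removes two isolated grey nodes. The triple is

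$$\{\text{all nodes are unmarked and isolated}\}\ \ \texttt{duplicate!; delete!}\ \ \{\text{the graph is empty}\}.$$

We use a binary auxiliary relation $\mathsf{Mt}$, initially set to $\emptyset$. The invariant says that $W$ holds, there are no edges, and $\mathsf{Mt}$ is a perfect matching on the grey nodes. In the second loop it also says that all nodes are grey.

An application of `duplicate` matches its two nodes with each other. An application of `delete` removes all pairs containing a deleted node. If the two deleted nodes were not partners, it also matches their former partners with each other. Both updates are first-order and preserve the invariant, also on infinite graphs. When `delete` fails there is at most one node, and since every node has a distinct partner there is none.

**Example 2 (Pigeonhole principle).** Let $c$ say that each node has exactly one outgoing and at most one incoming edge, and let $d$ say that each node has an incoming edge. Every proof of $\{c\}\,\texttt{skip}\,\{d\}$ needs an auxiliary loop, because otherwise it would apply to an infinite path as well.

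Set $D:=\emptyset$, and let $\mathsf{Nx}$ relate each node to the target of its outgoing edge. Then run the loop that picks a node $x\notin D$ with an incoming edge and bypasses it:

$$\mathsf{Nx}(u,v):=u\ne x\wedge v\ne x\wedge\big(\mathsf{Nx}(u,v)\vee(\mathsf{Nx}(u,x)\wedge\mathsf{Nx}(x,v))\big).$$

The invariant says that $\mathsf{Nx}$ is an injective function from the nodes outside $D$ to the nodes outside $D$, and that each node in $D$ or in the range of $\mathsf{Nx}$ has an incoming edge. On exit, no node outside $D$ has an incoming edge. So $\mathsf{Nx}$ has empty range and hence empty domain. All nodes are therefore in $D$, which gives $d$.

## 6 Soundness and Completeness of the Proof Calculus

**Theorem 1 (Strength of first-order proofs).** Let $F$ be a flowchart, for instance that of a GP 2 program over a finite label set, and let $c,d$ be first-order sentences over its vocabulary. The following are equivalent:

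1. $\{c\}\,F\,\{d\}$ has a first-order proof.
2. $\mathsf V^1$ proves $\mathrm{Corr}(c,F,d)$.
3. $\mathsf{VP}$ proves $\mathrm{Corr}(c,F,d)$.

The implication from 2 to 3 is (F3). Section 6.1 shows that 1 implies 2, and Sections 6.2–6.4 show that 3 implies 1. Since $\mathsf V^1$ holds in the standard model, it follows in particular that the calculus is sound.

### 6.1 From Proofs to Arithmetic

Fix a first-order proof, a model $\mathfrak M$ of $\mathsf V^1$ and a number $n\ge1$ of $\mathfrak M$. A *coded state* has universe $\{x\in\mathfrak M\mid x<n\}$, and its relations are given by sets of $\mathfrak M$.

A coded state is a structure in the ordinary sense, so it satisfies every valid sentence. Satisfaction of a fixed first-order formula in it is a $\Sigma^B_0$ property. By comprehension, actions take coded states to coded states. Let $N$ exceed the codes of all tuples over $[0,n)$ of the arities in use. We may take all relations to be subsets of $[0,N)$.

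**Lemma 2.** Suppose that $\{I\}\,A\,\{J\}$ is derivable and that a coded state satisfies $I$. Then some coded state with the same $\sigma$-relations satisfies $J$.

*Proof.* We use induction on the derivation. The cases [assign], [comp] and [cons] are immediate.

For [alap], let $g$ have the relation $D$ and the invariant $I$. Suppose that no coded state with the given $\sigma$-relations satisfies $I\wedge\mathrm{Fail}(g)$. Let $\Psi(j)$ say that there are auxiliary relations satisfying $I$, together with an injection from $[0,j)$ into the codes of the tuples in $D$. For $j\le N+1$ all these sets are bounded by a term in $N$, so $\Psi$ is $\Sigma^B_1$.

By assumption, $\Psi(0)$ holds. Given witnesses for $\Psi(j)$ with $j\le N$, the rule $g$ applies to some tuple outside $D$. The resulting state satisfies $I$ because $\mathrm{VC}(I,g,I)$ is valid. We extend the injection by mapping $j$ to the new tuple, and obtain $\Psi(j+1)$. By (F1) we have $\Psi(N+1)$, contradicting (F2). □

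*Proof that 1 implies 2.* Consider a run in $\mathfrak M$ that satisfies the hypotheses of Definition 3. Let $\Phi(t)$ say that there are auxiliary relations which, together with the state at time $t$, satisfy $O_\ell$ for the location $\ell$ at time $t$. This formula is $\Sigma^B_1$.

The initial state, with empty auxiliary relations, satisfies $I_{\mathit{in}}$. Lemma 2 then gives $\Phi(0)$. Now assume $\Phi(t)$ with $t<m$, and let step $t$ use the arrow $\ell\xrightarrow{a}\ell'$. Applying $a^+$ with the same parameters gives the state at time $t+1$ with new auxiliary relations. This state satisfies $I_{\ell'}$, so Lemma 2 gives $\Phi(t+1)$.

By (F1) we obtain $\Phi(m)$, and hence $d$ holds at time $m$. Thus $\mathrm{Corr}(c,F,d)$ holds in every model of $\mathsf V^1$. □

### 6.2 Recording the History

For the converse, we first let the program record its run. The *history relations* are:

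- a unary relation $\mathsf{St}$ holding the stamps used so far;
- a binary relation $\mathsf{Lt}$ holding their order;
- a unary relation $\mathsf{At}_\ell$ for each location;
- a relation $R^h$ with one additional argument for each $R\in\sigma$.

The program $A_{\mathit{in}}$ sets them all to $\emptyset$. An arrow leaving $\ell$ with stamp $z$ adds $\mathsf{St}\times\{z\}$ to $\mathsf{Lt}$ and adds $z$ to $\mathsf{St}$. It makes $\mathsf{At}_k(z)$ true exactly for $k=\ell$, and overwrites $R^h(z,\cdot)$ with the value of $R$ before the step.

In this way each stamp $u$ describes a configuration $\kappa(u)$. Let $H_\ell$ be the conjunction of the following first-order statements.

- **(H1)** $\mathsf{Lt}\subseteq\mathsf{St}\times\mathsf{St}$ is a strict linear order on $\mathsf{St}$. Each element of $\mathsf{St}$ is not fresh and lies in exactly one $\mathsf{At}_k$.
- **(H2)** If $\mathsf{St}$ is empty, then $\ell=\mathit{in}$ and $c$ holds. Otherwise $\mathsf{St}$ has a least element $u$ and a greatest element $v$, the configuration $\kappa(u)$ is at $\mathit{in}$ and satisfies $c$, and $\kappa(v)\to(\ell,\text{current state})$.
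- **(H3)** If $v$ is the immediate $\mathsf{Lt}$-successor of $u$, then $\kappa(u)\to\kappa(v)$.

**Lemma 3.** The triple $\{c\}\,A_{\mathit{in}}\,\{H_{\mathit{in}}\}$ is derivable, and $\mathrm{VC}(H_\ell,a^+,H_{\ell'})$ is valid for each arrow $\ell\xrightarrow{a}\ell'$.

*Proof.* The first claim is immediate. For the second, consider any state satisfying $H_\ell$, finite or infinite, and an application of $a^+$.

The stamp $z$ is fresh, so it is not in $\mathsf{St}$ and the earlier records are unchanged. It becomes the greatest stamp, and $\kappa(z)$ is the configuration before the step. Since $\mathsf{Fresh}$ shrinks and loses $z$, (H1) is preserved.

The least stamp is unchanged unless $\mathsf{St}$ was empty. In that case it is $z$, and the old (H2) gives the required property. The step itself gives the last clause of (H2). The only new pair of consecutive stamps consists of the former greatest stamp and $z$, and for this pair (H3) is the last clause of the old (H2). □

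### 6.3 Induction and Recursion from Auxiliary Loops

Let $\tau_0$ consist of $\sigma$, the history relations and a binary symbol $<$. We order tuples of equal length lexicographically.

The vocabulary $\tau_{j+1}$ extends $\tau_j$ as follows. For each $k\ge1$ and each formula $\varphi(Z,\bar t)$ over $\tau_j$ and a $k$-ary symbol $Z$, with $k$ free variables $\bar t$, it contains a new $k$-ary symbol $R_\varphi$. Let $\tau=\bigcup_j\tau_j$. The theory $T$ has the following axioms.

- **(Ord)** $<$ is a strict linear order on the universe. It agrees with $\mathsf{Lt}$ on $\mathsf{St}$, and $\mathsf{St}$ is an initial segment.
- **(Ext)** For each $\tau$-formula $\psi(\bar t,\bar p)$: for all $\bar p$, the set $\{\bar t\mid\psi(\bar t,\bar p)\}$ is empty or has a least and a greatest element.
- **(Rec)** For each symbol $R_\varphi$: $\ \forall\bar t\,\big(R_\varphi(\bar t)\leftrightarrow\varphi(\{\bar u<\bar t\mid R_\varphi(\bar u)\},\bar t)\big)$.

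**Lemma 4.** For every finite $T_0\subseteq T$ there is an auxiliary program $A$ such that $\{H_{\mathit{out}}\}\,A\,\{H_{\mathit{out}}\wedge\bigwedge T_0\}$ is derivable.

*Proof.* We give a program for each axiom. Each loop has its own relation $D$. No program changes a relation occurring in the facts established before it, so these facts can be conjoined to all its assertions.

*(Ord).* Set $D:=\mathsf{St}$ and ${<}:=\mathsf{Lt}$. The loop picks any $x\notin D$ and adds $D\times\{x\}$ to $<$. The invariant says that $\mathsf{St}\subseteq D$, and that ${<}\subseteq D\times D$ is a strict linear order on $D$ which agrees with $\mathsf{Lt}$ on $\mathsf{St}$ and has $\mathsf{St}$ as an initial segment. On exit, $D$ is the universe.

*(Ext).* Set $D:=\emptyset$. The loop picks any $\bar t\notin D$ and updates nothing but $D$. The invariant says that for all $\bar p$, the set $\{\bar t\in D\mid\psi(\bar t,\bar p)\}$ is empty or has a least and a greatest element. In any linear order, adding one element to a set preserves this property. On exit, $D$ contains all tuples. This works for every formula $\psi$ that does not mention the loop's own relation $D$.

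*(Rec).* Set $D:=\emptyset$ and $R_\varphi:=\emptyset$. The loop picks $\bar t\notin D$ such that all smaller tuples are in $D$, and adds $\bar t$ to $R_\varphi$ if $\varphi(R_\varphi,\bar t)$ holds. The invariant says that $D$ is downward closed, that $R_\varphi\subseteq D$, and that the equivalence in (Rec) holds for all tuples in $D$.

When $\bar t$ is picked, $D$ is exactly $\{\bar u\mid\bar u<\bar t\}$. So the update establishes the equivalence for $\bar t$ and does not affect it for smaller tuples. On exit, the complement of $D$ has no least element. We now run the program for (Ext) with the formula $\neg D(\bar t)$ and conclude that this complement is empty.

To obtain $A$, we first establish (Ord). Next we establish (Rec) for the finitely many symbols on which $T_0$ depends, in the order of the vocabularies $\tau_j$. Finally we establish the required instances of (Ext). □

### 6.4 From Auxiliary Relations to a Model of VP

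**Lemma 5.** Let $\mathfrak A$ be a model of $T$ with at least two elements. There is a model $\mathfrak M$ of $\mathsf{VP}$ with a number $n$ such that $[0,n)$ is the ordered universe of $\mathfrak A$, and every relation definable with parameters in $\mathfrak A$ is coded by a set of $\mathfrak M$.

*Proof.* "Definable" means definable in $\mathfrak A$ with parameters.

*Numbers and sets.* By (Ext), $\mathfrak A$ has a least element $0$. For $k\ge1$, let $M_k$ be the set of $k$-tuples over $\mathfrak A$, read as $k$-digit numerals. By prefixing $0$, we identify $M_k$ with a proper initial segment of $M_{k+1}$. The numbers of $\mathfrak M$ are the elements of $M=\bigcup_kM_k$. Its sets are the definable subsets of the $M_k$.

By (Ext), each non-empty set has a least and a greatest element. Hence each number $x$ has an immediate successor $s(x)$, and each $x\ne0$ has an immediate predecessor. It follows that induction holds on each $M_k$ for definable properties. Put $1=s(0)$. Define $|X|$ as $s(\max X)$, or as $0$ if $X$ is empty. The set axioms then hold.

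*Addition and multiplication.* For each $l$, (Rec) applied to triples $(x,y,z)$ over $M_l$ gives relations satisfying

$$\begin{aligned}\mathsf{Add}_l(x,y,z)&\leftrightarrow(y=0\wedge z=x)\vee\exists y',z'\,\big(y=s(y')\wedge z=s(z')\wedge\mathsf{Add}_l(x,y',z')\big),\\\mathsf{Mul}_l(x,y,z)&\leftrightarrow(y=0\wedge z=0)\vee\exists y',z'\,\big(y=s(y')\wedge\mathsf{Mul}_l(x,y',z')\wedge\mathsf{Add}_l(z',x,z)\big).\end{aligned}$$

These are instances of (Rec) because $(x,y',z')$ is lexicographically smaller than $(x,y,z)$.

By induction on $y$, both relations are graphs of partial functions, and $\mathsf{Add}_l(x,y,z)$ implies $x\le z$. In the recursive clauses we thus have $y'\le y$ and $z'\le z$. A further induction on $y$ shows that for $l\le l'$, the relations $\mathsf{Add}_l$ and $\mathsf{Mul}_l$ are the restrictions of $\mathsf{Add}_{l'}$ and $\mathsf{Mul}_{l'}$ to $M_l$. Their unions are therefore partial operations $+$ and $\cdot$ on $M$, with definable restrictions to each $M_l$.

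We show that these operations are total. For $a,b\in M_k$, let $a{:}b\in M_{2k}$ have high digits $a$ and low digits $b$. We claim:

$$\text{if }a,y\in M_k\text{ and }z\le a{:}0,\text{ then }z+y\text{ is defined and }z+y\le a{:}y.\tag{$*$}$$

This follows by induction on $y\in M_k$, since $w\le a{:}y$ implies $s(w)\le a{:}s(y)$ whenever $s(y)\in M_k$. Every $x\in M_k$ satisfies $x\le1{:}0$, so addition is total.

Next, for $x,y\in M_k$, the product $x\cdot y$ is defined and at most $y{:}0$. This holds for $y=0$, and $(*)$ gives the induction step:

$$x\cdot s(y)=x\cdot y+x\le y{:}x<s(y){:}0.$$

Thus sums and products of elements of $M_k$ exist and lie in $M_{2k}$. The number axioms now hold by construction.

*Comprehension.* Fix a $\Sigma^B_0$ formula $\varphi(z)$, its parameters and a bound $y$. For $z<y$, all values taken by the terms and bound variables of $\varphi$ lie in a single $M_l$. On $M_l$, the order, the operations and the set parameters are definable. Hence $\{z<y\mid\varphi(z)\}$ is definable, and $\mathfrak M$ is a model of $\mathsf V^0$.

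*Circuit evaluation.* Given $a,G,E$, choose $k$ with $a+2\in M_k$. On $M_k$, the predicates $G(x)$ and $E(y,x)$ are definable with some parameters $\bar p$. Apply (Rec) to the tuples $(\bar p,x)$ with $x\in M_k$, using the following formula: either $x=1$, or $x\ge2$ and the right-hand side of (MCV) holds with $Z(\bar p,y)$ in place of $Y(y)$. This formula refers to $Z$ only at smaller tuples. So $Y=\{x<a+2\mid R_\varphi(\bar p,x)\}$ is as required.

Finally, let $n$ be the least number outside $M_1$. The codes of the tuples in a definable relation on $M_1$ form a definable subset of some $M_l$, and hence a set of $\mathfrak M$. □

*Proof that 3 implies 1.* Suppose that $\mathsf{VP}$ proves $\mathrm{Corr}(c,F,d)$. We show that every model $\mathfrak A$ of $T\cup\{H_{\mathit{out}}\}$ satisfies $d$.

If $\mathfrak A$ has one element, then its history followed by the current configuration is an ordinary finite run. Since $\mathrm{Corr}(c,F,d)$ is true, $d$ holds.

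Otherwise, take $\mathfrak M$ and $n$ from Lemma 5. By (Ord) we have $\mathsf{St}=[0,m)$ for some $m\le n$, and $\mathsf{Lt}$ is the order of the numbers. Take $\kappa(t)$ as the configuration at time $t<m$. At time $m$, take the location $\mathit{out}$ and the current state. These configurations are coded by sets of $\mathfrak M$, and by (H1)–(H3) they satisfy the hypotheses of Definition 3. As $\mathfrak M$ satisfies $\mathrm{Corr}(c,F,d)$, the current state satisfies $d$.

By compactness, $H_{\mathit{out}}\wedge\bigwedge T_0\to d$ is valid for some finite $T_0\subseteq T$. We now assemble a proof:

- The arrows and $A_{\mathit{in}}$ are those of Section 6.2.
- $A_{\mathit{out}}$ is the program of Lemma 4, and all other $A_\ell$ are empty.
- $I_{\mathit{in}}=c$ and $O_{\mathit{out}}=d$, and all other assertions $I_\ell$ and $O_\ell$ are $H_\ell$.

Lemmas 3 and 4 give the conditions of Definition 5. This completes the proof of Theorem 1. □

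### 6.5 Consequences

The proof yields a normal form. The invariants of the program itself can always be chosen mechanically, and auxiliary loops are needed only after the program has finished. It also shows that the calculus is closed under a large class of extensions.

**Corollary 1 (Elimination of lemmas and auxiliary algorithms).** Extend the calculus with arbitrary auxiliary commands $A$ and axioms $\{I\}\,A\,\{J\}$, where $I$ and $J$ are first-order. Suppose that for each new axiom, $\mathsf V^1$ proves that every coded state satisfying $I$ can be made to satisfy $J$ by changing its auxiliary relations. Then no new triple becomes provable.

*Proof.* The assumption is the statement of Lemma 2 for the new axioms. So Section 6.1 still yields a proof in $\mathsf V^1$, and Theorem 1 applies. □

This covers all lemmas about finite graphs and all auxiliary algorithms whose specifications $\mathsf V^1$ proves. Counting arguments [6] and the correctness of matching algorithms [14] are examples.

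The next statement is immediate from Theorem 1 and (F4).

**Corollary 2.** Let $\mathrm{Ax}$ be the conjunction of a finite axiomatisation of $\mathsf{VP}$. A triple $\{c\}\,F\,\{d\}$ has a first-order proof if and only if the single sentence $\mathrm{Ax}\to\mathrm{Corr}(c,F,d)$ is valid in two-sorted first-order logic. In that case, the propositional formulas expressing its correctness for $n$ elements and $m$ steps have extended Frege proofs of size polynomial in $n+m$.

## 7 Weaker and Stronger Proof Calculi

### 7.1 History Variables and Induction

With an oracle for finite states, the history relations alone would prove every partially correct triple, because $H_{\mathit{out}}\to d$ then holds in all finite states. With a prover they fall short, even when it is given induction.

Call a first-order proof *passive* if its auxiliary code consists of the history recording of Section 6.2, followed at $\mathit{out}$ by the program for (Ord) and any number of programs of the form used for (Ext). The assertions may be arbitrary.

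We use Ajtai's theorem in the following form [1, 12]: in some model of $\mathsf V^0$, a set codes a bijection between $[0,a)$ and $[0,a+1)$ for some number $a$.

**Theorem 2.** If $\{c\}\,F\,\{d\}$ has a passive proof, then $\mathsf V^0$ proves $\mathrm{Corr}(c,F,d)$. The triple of Example 1 has no passive proof.

*Proof.* Consider a run in a model of $\mathsf V^0$. For each step, choose the least arrow and parameter tuple that witness it. This choice is $\Sigma^B_0$-definable, and the chosen stamps are distinct because $\mathsf{Fresh}$ only shrinks. Hence the history relations at time $t$ are $\Sigma^B_0$-definable, uniformly in $t$.

Let each auxiliary loop pick its tuples in the order of their codes. Once the codes below $j$ have been processed, $D$ consists of its initial value and the tuples with these codes. In the loop for (Ord), the relation $<$ lists the stamps first and then the other elements below $j$ in numerical order. These relations are $\Sigma^B_0$-definable, uniformly in $j$. The inductions of Section 6.1 can therefore be applied to these explicit relations, and $\Sigma^B_0$ induction suffices.

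For the second claim, take the model given by Ajtai's theorem. One of $a$ and $a+1$ is even and the other is odd, so the model codes a bijection $g\colon[0,2q+1)\to[0,2p)$ for some $p$ and $q$. We define a run with $m=p+q+3$ steps on the universe $[0,2p+m)$.

Initially the even numbers below $2p$ are unmarked nodes, and all other elements are fresh. Step $t$ has the stamp $2p+t$. For $i<p$, the $i$-th application of `duplicate` matches $2i$ and creates $2i+1$. For $j<q$, the $j$-th application of `delete` removes $g(2j)$ and $g(2j+1)$. The other three steps are the tests that enter the first loop and leave the two loops.

This run is $\Sigma^B_0$-definable from $g$, and it reaches $\mathit{out}$ with the single node $g(2q)$. So the correctness sentence fails in the model. □

### 7.2 Monadic Second-Order Assertions

A *monadic proof* is defined like a first-order proof, except that its assertions may quantify over subsets of the universe, and in particular over sets of nodes and edges. Guards and updates, as well as $c$ and $d$, remain first-order.

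The prover treats sets as a second sort and has the comprehension scheme for all monadic second-order formulas. Accordingly, "valid" now means true in all *Henkin structures*. These are states equipped with a family of subsets that contains every set definable with element and set parameters.

**Theorem 3 (Monadic versus first-order proofs).** The following are equivalent:

1. Every triple $\{c\}\,P\,\{d\}$ that has a monadic proof also has a first-order proof, where $P$ ranges over GP 2 programs over finite label sets and $c,d$ range over graph sentences.
2. Every $\forall\Sigma^B_0$ theorem of $\mathsf V^\infty$ is provable in $\mathsf{VP}$.

*Proof.* Assume 2. In a model of $\mathsf V^\infty$, a coded state together with the coded subsets of $[0,n)$ is a Henkin structure. Satisfaction of a fixed monadic formula in it is a bounded property, so induction is available for the formulas $\Psi$ and $\Phi$ of Section 6.1. That argument therefore turns a monadic proof into a proof of the correctness sentence in $\mathsf V^\infty$. By 2 this sentence is provable in $\mathsf{VP}$, and Theorem 1 gives a first-order proof.

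Now assume 1, and let $\mathsf V^\infty$ prove $\forall\bar x\,\forall\bar X\,\theta(\bar x,\bar X)$, where $\theta$ is $\Sigma^B_0$.

*Describing a counterexample.* Consider structures with an order $<$, ternary relations $\mathsf{Add}$ and $\mathsf{Mul}$, unary relations $\bar P$, and constants $0,1,\bar x,b_0,\dots,b_k$. Let the first-order sentence $\chi_k$ say that:

- (a) $\mathsf{Add}$ and $\mathsf{Mul}$ are graphs of partial functions, and the number axioms hold wherever their terms are defined;
- (b) $1$ and the $\bar x$ are at most $b_0$, and each $P_i$ is contained in $[0,b_0)$;
- (c) for $j<k$, any two elements up to $b_j$ have a sum and a product, both at most $b_{j+1}$;
- (d) $\theta(\bar x,\bar P)$ is false.

In (d), terms are expressed through $\mathsf{Add}$ and $\mathsf{Mul}$, and $|P_i|$ through its definition. We consider only $k\ge k_0$, where $k_0$ is so large that (b) and (c) keep all terms of $\theta$ below $b_{k_0}$. Let $\eta$ say that every non-empty set has a least and a greatest element.

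We claim that for some $k$, the sentence $\chi_k\wedge\eta$ has no Henkin model. Otherwise, by compactness, one Henkin structure satisfies $\eta$ and all $\chi_k$. Take $\bigcup_j[0,b_j]$ as numbers, and take as sets those of its sets that are contained in some $[0,b_j]$.

The number axioms hold by (a) and (c), and the set axioms hold by $\eta$. A bounded formula with given parameters involves only numbers and subsets within a single $[0,b_j]$. It is thus equivalent to a monadic formula, and comprehension holds for it. We obtain a model of $\mathsf V^\infty$ in which $\theta$ fails, a contradiction. Fix $k$ as in the claim.

*A triple with a monadic proof.* We represent the structures above by graphs, treating constants as singleton relations. Elements are nodes with a special label. Each tuple of an $r$-ary relation is a node labelled with the name of the relation, with edges labelled $1,\dots,r$ to its components. Let the graph sentence $c$ say that the structure read off from the graph in this way satisfies $\chi_k$.

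The triple $\{c\}\,\texttt{skip}\,\{\mathsf{false}\}$ has a monadic proof. At $\mathit{out}$, set $D:=\emptyset$ and run a loop that adds all elements of the universe to $D$. Its invariant says that $c$ holds and that every non-empty set of element nodes in $D$ has a least and a greatest member. This is preserved because the order is linear. A Henkin structure satisfying the invariant and the exit condition would restrict to a Henkin model of $\chi_k\wedge\eta$, so there is none.

*Returning to arithmetic.* By 1 and Theorem 1, $\mathsf{VP}$ proves the correctness sentence of this triple. Suppose that $\theta(\bar x,\bar X)$ fails in a model of $\mathsf{VP}$. Choose $b_0\ge2$ above $\bar x$ and the $|X_i|$, and put $b_{j+1}=b_j^2$. The interval $[0,b_k]$, with the restricted operations and $P_i=X_i$, satisfies $\chi_k$.

Its graph is coded by $\Sigma^B_0$ comprehension. Elements are named by themselves. The node and the edges for a tuple $\bar y$ of the $i$-th relation are named $b_k+1+\langle i,j,\bar y\rangle$, where $j=0$ for the node and $j\ge1$ for the edges. With one more fresh element as a stamp, we obtain a coded run of `skip` from a state satisfying $W\wedge c$. This contradicts the correctness sentence. Hence $\mathsf{VP}$ proves $\forall\bar x\,\forall\bar X\,\theta$. □

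To our knowledge, statement 2 is open, and it is not even known whether $\mathsf{VP}$ and $\mathsf V^\infty$ differ. A single triple with a monadic proof but no first-order proof would separate them. If there is no such triple, then by [4, 13] extended Frege polynomially simulates each of the quantified propositional calculi $G_i$ on propositional tautologies.

## 8 Related Work

The calculi for GP 2 in [22, 23] leave the implications between assertions to be proved outside the calculus. Monadic second-order assertions with counting were introduced for GP 2 in [24]. These papers treat labels with arithmetic, which we exclude. On the other hand, we cover all control constructs and account for the reasoning about assertions. The incompleteness conjectured in [23] concerns expressiveness in the presence of an oracle. Theorem 2 is a different kind of limitation, since the history relations would suffice for an oracle.

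Hoare logic without an oracle has been characterised in other settings. Bergstra and Tucker [2] analyse it over Peano arithmetic, Csirmaz [8] characterises Floyd's method by non-standard runs, and Leivant [15] gives a characterisation in terms of second-order logic. Murali et al. [16] develop verification of heap programs that is complete with respect to first-order semantics. Our calculus starts from pure logic and gains its strength from auxiliary code on finite states. We are not aware of an earlier result that identifies such a calculus with PV.

Auxiliary variables are classical [17], and the requirement that ghost code terminate and not interfere is standard [9]. Relational states with first-order updates are used in Ivy [18] and in dynamic complexity [20], and the update in Example 1 is in that style. Example 2 adapts the extended Frege proof of the pigeonhole principle by Cook and Reckhow [7].

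The theories of Section 3 and facts (F1)–(F4) are due to Cook, Buss, and Cook and Nguyen [3, 4, 6]. Using tuples as numerals and capturing polynomial time by recursion along an order are standard devices [11, 12]. The initial segment used in Theorem 3 is the one from the usual model-theoretic proof of Parikh's theorem [19, 12].

## 9 Conclusion and Future Work

We have shown that, over a finite set of labels, first-order assertions with auxiliary code and an ordinary prover establish exactly those partial correctness triples that are provable in VP. History variables with induction are strictly weaker. Whether monadic second-order assertions are stronger in this setting is equivalent to a conservativity problem of bounded arithmetic.

Our completeness proof uses compactness and gives no bound on the size of the resulting proofs, so an efficient translation from VP would be useful. Other natural next steps are labels with arithmetic and total correctness. It also remains to determine the exact strength of proofs that update auxiliary relations but use no auxiliary loops.
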